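\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\A{\mathcal{A}}
\def\u{\mathbf{u}}
\def\P{\mathbf{P}}
\def\K{\mathbf{K}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\SR{\mathrm{SR}}

\begin{document}

\title{Efficiency Bounds for the Time Consistent Behavioral Portfolio Policy
in Dynamic Mean-Variance Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui, Li, Li and Shi showed that a mean-variance investor whose risk aversion is
piecewise linear around a discounted target has a piecewise linear time
consistent policy. Its funds, and hence its performance, are given implicitly by
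nonconvex programs. We strengthen their theorem in uniformly arbitrage-free
markets with finitely many regimes, when the transition probabilities, the
one-period Sharpe ratios and the last-period risk aversion coefficients are
bounded away from zero. The mean squared distance of the terminal wealth from
the target is at most the pre-committed minimum, multiplied by an explicit
factor and by a constant independent of the horizon. When this factor is
bounded, the deviations of the funds from the closed-form pre-committed fund are
square summable and, under a density bound, all but boundedly many of the
programs are strongly convex. For i.i.d.\ returns with Sharpe ratio $\theta>0$,
gross risk-free rate $s>1$ and bounded coefficients, an investor who starts
below the discounted target obtains a $T$-period Sharpe ratio of order at least
$\min\{s,\sqrt{1+\theta^2}\}^T$. If $s^2\ge1+\theta^2$, this is the order of the
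pre-committed optimum. Neither the rate nor the threshold can be improved in
terms of $s$ and $\theta$ alone. We also extend the efficiency bound to a class
of cone constrained markets.
\end{abstract}

\noindent{\bf Key Words:} risk aversion, mean-variance formulation, time
consistent policy, pre-committed policy, turnpike property.

\section{Introduction}

In the framework of \cite{Markowitz}, a portfolio is judged by the mean and the
variance of the terminal wealth $X_T$. An investor who applies this criterion at
time $t$ considers
\[
(MV_t):\qquad \min\ \ \Var_t(X_T)-\gamma\,\E_t[X_T],
\]
where a larger $\gamma\ge0$ means a weaker aversion to risk. The problems posed
at different dates disagree with each other. Following \cite{Strotz}, the
investor may commit to the solution of $(MV_0)$, which was derived in \cite{LN}.
Alternatively, she may treat her future decisions as given and follow a time
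consistent policy, as in \cite{BC}.

For constant $\gamma$ the second choice is expensive. Suppose that returns are
i.i.d.\ with maximal one-period Sharpe ratio $\theta$. The $T$-period Sharpe
ratios of the two policies are, respectively,
\[
\sqrt{(1+\theta^2)^T-1}\qquad\mbox{and}\qquad\theta\sqrt T .
\]

Trade-offs that are linear in the current wealth were studied in \cite{BMZ},
\cite{HJZ} and \cite{Wu}. To capture the house money and break-even effects of
\cite{TJ}, Cui, Li, Li and Shi \cite{CLLS} introduced
\begin{equation}\label{gamma}
\gamma_t(X_t)=\begin{cases}
\gamma_t^+(X_t-\rho_t^{-1}W),& X_t\ge\rho_t^{-1}W,\\
-\gamma_t^-(X_t-\rho_t^{-1}W),& X_t<\rho_t^{-1}W,
\end{cases}
\end{equation}
where $W$ is a target, $\rho_t^{-1}$ is the discount factor and
$\gamma_t^\pm\ge0$. Their main result, Theorem 3.1 of \cite{CLLS}, assumes
independent and continuously distributed returns. It gives a time consistent
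policy $\K_t^\pm(X_t-\rho_t^{-1}W)$, with one fund for a surplus and one for a
shortage. The funds are global minimizers of $2T$ recursively defined functions,
which need not be convex. The theorem therefore leaves open where the funds lie
and how much efficiency is lost.

Later work has taken other directions. A continuous-time version of
(\ref{gamma}) is solved in \cite{CXZ}. There the wealth never crosses the
discounted target, whereas in discrete time crossings couple the two sides and
cause the nonconvexity. Existence of equilibria is studied for general
discrete-time problems in \cite{BH}, and for a peer-based piecewise risk
aversion in \cite{CLWY}. Time consistent policies are compared with other
policies in \cite{WF}, \cite{CO} and \cite{Vigna}, and drawbacks of
wealth-dependent trade-offs are discussed in \cite{BWY} and \cite{SDF}. Closest
to our question, \cite{CLWZ} and \cite{KR} show that a pre-committed policy
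remains optimal at later dates under a particular trade-off process induced by
that policy. This process has to be matched exactly, and it may become negative.

In this paper, we show that the model (\ref{gamma}) can approach pre-committed
behavior without such matching. Let $L_t(\rho_tX_t-W)^2$ be the smallest value
of $\E_t[(X_T-W)^2]$ attainable with commitment. Under the uniform
nondegeneracy conditions of Assumption \ref{ass}, the time consistent policy
satisfies
\[
1\le\frac{\E_t[(X_T-W)^2]}{L_t(\rho_tX_t-W)^2}
\le C\max_{t\le k<T}\frac{\max\{\gamma_k^+,\gamma_k^-\}^2}{\rho_k^2\bar L_k},
\]
where $\bar L_k$ is the maximum of $L_k$ over the market regimes. The constant
$C$ depends neither on the horizon nor on the number of assets. Returns may be
nonstationary, serially dependent through the regime, and discrete. When the
right-hand side is bounded, we locate the funds and, under a density bound,
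remove the need for global search at all but boundedly many dates. For i.i.d.\
returns and bounded coefficients, we determine the worst-case exponential growth
rate of the Sharpe ratio.

The piecewise linear form and the induction that yields it are due to
\cite{CLLS}, where a footnote also anticipates their extension to correlated
returns. Our contribution is the quantitative conclusions.

Section 2 describes the market and the benchmark. Section 3 states the main
theorems, and Section 4 treats cone constraints. Section 5 examines the role of
the interest rate and the sharpness of the results. Section 6 concludes. The
proofs are in the Appendix.

\section{Market Setting and Problem Formulation}

There are $T$ periods, $n$ risky assets, and a risk-free asset with
deterministic gross return $s_t>0$. Put $\rho_t=\prod_{k=t}^{T-1}s_k$, with
$\rho_T=1$. If $\u_t\in\R^n$ lists the amounts held in the risky assets and
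$\P_t$ is their excess return vector, then
\[
X_{t+1}=s_tX_t+\P_t'\u_t .
\]
The investor observes a regime $I_t$ with values in a finite set, and $I_0$ is
fixed. Given the history up to time $t$, the law of $(\P_t,I_{t+1})$ depends
only on $t$ and $I_t$. We write $\Pr_{t,i}$, $\E_{t,i}$ and $\|\cdot\|_{t,i}$
for the probability, the expectation and the $L^2$ norm given $I_t=i$. We drop
these subscripts when they are clear. The covariance matrix of $\P_t$ is finite
and positive definite, and the maximal one-period Sharpe ratio is
\[
\theta_t(i)=\big(\E_{t,i}[\P_t]'\,\Cov_{t,i}(\P_t)^{-1}\E_{t,i}[\P_t]\big)^{1/2}.
\]
A single regime corresponds to independent returns.

A feedback policy $\u_t^{TC}(X_t,I_t)$ is \emph{time consistent} if, at every
date and state, it solves
\begin{align*}
(NMV_t):\qquad \min_{\u_t}\ \ &\Var_t(X_T)-\gamma_t(X_t)\E_t[X_T],\\
\mbox{s.t.}\ \ &X_{t+1}=s_tX_t+\P_t'\u_t,\\
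&X_{k+1}=s_kX_k+\P_k'\u_k^{TC},\qquad t<k<T .
\end{align*}

Let $Y_t=\rho_tX_t-W$. We call the sign $\nu\in\{+,-\}$ of $Y_t$ the
\emph{side}, with $\nu=+$ at zero, and identify it with $\pm1$. Define
\[
\beta_t^\nu=\gamma_t^\nu/\rho_t,\qquad
\beta_t=\max\{\beta_t^+,\beta_t^-\},\qquad
Z_t(\K)=1+\P_t'\K/s_t .
\]
Then $\gamma_t(X_t)=\beta_t^\nu|Y_t|$, and the position
$\u_t=\K(X_t-\rho_t^{-1}W)$ gives $Y_{t+1}=Y_tZ_t(\K)$.

\begin{assumption}\label{ass}
There is $\eta\in(0,1)$ such that, for all $t<T$, all regimes $i,j$ and all
$\K\in\R^n$,
\begin{enumerate}
\item[(a)] $\Pr_{t,i}\big(I_{t+1}=j,\ \P_t'\K\ge\eta\|\P_t'\K\|\big)\ge\eta$;
\item[(b)] $\theta_t(i)\ge\eta$;
\item[(c)] $\beta_{T-1}^+\ge\eta$ and $\beta_{T-1}^-\ge\eta$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:ass}
Condition (a) is a quantitative no-arbitrage condition of the kind used in
\cite{RS}. With one regime, every arbitrage-free return law satisfies it for
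some $\eta$. Otherwise there are $\K_l$ with $\|\P'\K_l\|=1$ and
$\Pr(\P'\K_l\ge1/l)<1/l$. A limit point $\K$ then has $\P'\K\le0$ almost surely
and $\|\P'\K\|=1$, so that $-\K$ is an arbitrage.

Thus Assumption \ref{ass} covers every model of \cite{CLLS} with
$\E[\P_t]\ne\mathbf 0$ for all $t$ and $\gamma_{T-1}^\pm>0$. In an i.i.d.\
market with a constant interest rate and fixed last-period coefficients, one
$\eta$ serves for all horizons. Some condition like (c) is needed, because an
investor with $\gamma_t^-\equiv0$ who is in shortage never holds a risky asset.
\end{remark}

Our benchmark is the opportunity process of pre-committed investment (see
\cite{LN} and \cite{CK}),
\begin{equation}\label{L}
L_T=1,\qquad L_t(i)=\min_{\K}\E_{t,i}\big[L_{t+1}(I_{t+1})Z_t(\K)^2\big].
\end{equation}
The minimum is attained at the \emph{pre-committed fund}
\[
\K_t^*(i)=-s_t\,\E_{t,i}[L_{t+1}(I_{t+1})\P_t\P_t']^{-1}\,
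\E_{t,i}[L_{t+1}(I_{t+1})\P_t].
\]
By dynamic programming, the minimum of $\E_t[Y_T^2]$ over all policies is
$L_t(I_t)Y_t^2$. The Sharpe ratio of a policy is
$\SR=(\E[X_T]-\rho_0X_0)/\sqrt{\Var(X_T)}$. For a nonzero gain $G$ we have
$\min_c\E[(1-cG)^2]=\Var(G)/\E[G^2]$, so the largest Sharpe ratio is
\[
\SR^*=\sqrt{1/L_0(I_0)-1}.
\]
Finally, we put
\[
\bar L_t=\max_iL_t(i),\qquad
\Gamma_t=\max_{t\le k<T}\frac{\beta_k}{\sqrt{\bar L_k}} .
\]
These quantities are computed without solving the game.

\section{Efficiency of the Time Consistent Policy}

We first define the static programs. Write $z_\pm=\max\{\pm z,0\}$, and start
from $m_T^\nu=\nu$ and $v_T^\nu=0$. For a date $t$, a regime $i$ and a side
$\nu$, let $Z=Z_t(\K)$ and
\begin{align*}
g&=m_{t+1}^\nu(I_{t+1})Z_++m_{t+1}^{-\nu}(I_{t+1})Z_-,\\
S&=\sqrt{v_{t+1}^\nu(I_{t+1})}\,Z_++\sqrt{v_{t+1}^{-\nu}(I_{t+1})}\,Z_-,\\
M(\K)&=\E[g],\qquad V(\K)=\E[S^2]+\Var(g),\qquad
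F_{t,i}^\nu(\K)=V(\K)-\beta_t^\nu M(\K).
\end{align*}
The backward recursion is
\begin{equation}\label{rec}
\K_t^\nu(i)\in\mathop{\rm argmin}_{\K\in\R^n}F_{t,i}^\nu(\K),\qquad
m_t^\nu(i)=M(\K_t^\nu(i)),\qquad v_t^\nu(i)=V(\K_t^\nu(i)).
\end{equation}
With one regime, $\rho_t^2F_t^\pm$ are the functions minimized in \cite{CLLS}.
The parameters used there satisfy $a_t^\pm=\rho_t(\pm m_t^\pm-1)$ and
$b_t^\pm-(a_t^\pm)^2=\rho_t^2v_t^\pm$. All our results hold for every choice of
minimizers in (\ref{rec}).

\begin{proposition}\label{prop}
Under Assumption \ref{ass}, the minima in (\ref{rec}) are attained and
$v_t^\nu(i)>0$ for $t<T$. The numbers
$w_t=\max_{i,\nu}|m_t^\nu(i)|/\sqrt{v_t^\nu(i)}$ satisfy
\[
w_0\le w_1\le\dots\le w_{T-1}\le3\eta^{-2}.
\]
\end{proposition}
\begin{proof}See Appendix A.\end{proof}

Our main theorem compares the resulting policy with the benchmark.

\begin{theorem}\label{main}
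Under Assumption \ref{ass}, there is a constant $C$, depending only on $\eta$,
for which the following statements hold.
\begin{enumerate}
\item[(i)] With $\nu$ the side of $Y_t$, the policy
$\u_t^{TC}=\K_t^\nu(I_t)(X_t-\rho_t^{-1}W)$ is time consistent, and
\[
\E_t[X_T]=W+m_t^\nu(I_t)|Y_t|,\qquad \Var_t(X_T)=v_t^\nu(I_t)Y_t^2 .
\]
\item[(ii)] At every date $t<T$ and in every state, this policy satisfies
\begin{equation}\label{bound}
L_t(I_t)Y_t^2\ \le\ \E_t[(X_T-W)^2]\ \le\ C\,\Gamma_t^2\,L_t(I_t)Y_t^2 .
\end{equation}
\item[(iii)] If $X_0<\rho_0^{-1}W$, its Sharpe ratio satisfies
\[
\SR^{TC}\ge\frac{\SR^*}{C\,\Gamma_0}-C .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

When $\Gamma_0$ is bounded, we can also describe the funds.

\begin{theorem}\label{turnpike}
Let Assumption \ref{ass} hold, and let $\Gamma_0\le\Gamma$.
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $\eta$ and $\Gamma$, such
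that
\[
\sum_{t=0}^{T-1}\max_{i,\nu}
\big\|\P_t'\big(\K_t^\nu(i)-\K_t^*(i)\big)/s_t\big\|_{t,i}^2\le C .
\]
\item[(ii)] Suppose that there is one regime, $s_t=s$, and the $\P_t$ are
i.i.d.\ copies of $\P$. There are $C$ and $\delta\in(0,1)$, depending only on
$\eta$, $\Gamma$, $s$ and the law of $\P$, such that
\[
\big|\K_t^\pm+s\,\E[\P\P']^{-1}\E[\P]\big|\le C\delta^{T-t}.
\]
\item[(iii)] Suppose that, under each $\Pr_{t,i}$, the vector $\P_t/s_t$ has a
density bounded by $D(1+|p|)^{-n-2}$, $p\in\R^n$. There is $N_0$, depending only
on $\eta$, $\Gamma$, $n$ and $D$, such that every $F_{t,i}^\nu$ with
$T-t>N_0$ is strongly convex on $\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}
Nondegenerate normal and lognormal returns satisfy the density bound. In the
situation of (iii), the global search of \cite{CLLS} is needed in at most the
last $N_0$ periods, however long the horizon. Once the funds of those periods
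are fixed, all earlier funds are unique.
\end{remark}

\begin{remark}
Inequality (\ref{bound}) holds on both sides of the target. It is favorable in a
shortage and unfavorable in a surplus. If $Y_0>0$ and
$C\Gamma_0^2L_0(I_0)<1$, then $\E[X_T]<\rho_0X_0$, so the investor does worse
than the risk-free asset. We have not tried to make the constants numerically
small.
\end{remark}

\section{Extension to Cone Constrained Markets}

Suppose now that $\u_t$ must lie in a closed convex cone $\A_t$. On side $\nu$,
the minimization in (\ref{rec}) is then over $\K\in\nu\A_t$. As in \cite{CS} and
\cite{CLL}, the benchmark depends on the side:
\[
L_T^\nu=1,\qquad L_t^\nu(i)=\min_{\K\in\nu\A_t}
\E_{t,i}\big[L_{t+1}^\nu(I_{t+1})Z_t(\K)_+^2
+L_{t+1}^{-\nu}(I_{t+1})Z_t(\K)_-^2\big].
\]
We define $\Gamma_t$ using $\bar L_t=\max_{i,\nu}L_t^\nu(i)$, and let $\SR^*$ be
the best Sharpe ratio under the constraints.

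\begin{theorem}\label{cone}
Let Assumption \ref{ass} hold. Suppose also that, for some $\pi>0$ and all
$t,i,j$,
\begin{enumerate}
\item[(d)] each of $\A_t$ and $-\A_t$ contains a portfolio whose one-period
Sharpe ratio in regime $i$ is at least $\eta$;
\item[(e)] $\Pr_{t,i}\big(I_{t+1}=j,\ \P_t'\K\ge8\eta^{-2}\|\P_t'\K\|\big)\ge\pi$
whenever $\E_{t,i}[\P_t'\K]\ge0$.
\end{enumerate}
Then the constrained minima are attained, and Theorem \ref{main} holds for the
constrained game, with $L_t^\nu$ in place of $L_t$ and with $C$ depending only
on $\eta$ and $\pi$.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

In an i.i.d.\ market, compactness gives (e) whenever every nonzero portfolio
with nonnegative mean has a return that is unbounded above. This includes normal
returns, and lognormal returns with positive risk premia. Condition (d) excludes
a complete ban on short sales when all risk premia are positive.

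\section{Sensitivity Analysis}

We now examine how efficiency depends on the interest rate. Consider an
unconstrained arbitrage-free market with one regime, $s_t=s>1$, and i.i.d.\
excess returns with maximal Sharpe ratio $\theta>0$. Let
$\gamma_t^\pm=\gamma^\pm(T-t)$, where $\gamma^\pm(\cdot)$ are bounded
nonnegative sequences with $\gamma^\pm(1)>0$. Constant positive coefficients are
a special case. Constants in this section may depend on the market and on the
two sequences, but not on $T$.

\begin{theorem}\label{sharp}
In this setting, let $X_0<\rho_0^{-1}W$ and
$\lambda=\min\{s,\sqrt{1+\theta^2}\}$.
\begin{enumerate}
\item[(i)] We have $\E[(X_T-W)^2]\le C\lambda^{-2T}Y_0^2$ and
$\SR^{TC}\ge\lambda^T/C-C$.
\item[(ii)] If $s^2\ge1+\theta^2$, then $\Gamma_0$ is bounded in $T$. Hence
Theorem \ref{turnpike} applies uniformly in $T$, and $\SR^{TC}\ge\SR^*/C$ for
all large $T$.
\item[(iii)] Let $1<s<\lambda'<\sqrt{1+\theta^2}$. There are a market with these
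values of $s$ and $\theta$, having one risky asset with a density, and sequences
$\gamma^+=\gamma^-$ as above, such that $\SR^{TC}\le C(\lambda')^T$ for all $T$.
In this example the two funds do not both converge to the pre-committed fund as
$T-t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

Consequently, for given $s>1$ and $\theta>0$,
\[
\inf\ \liminf_{T\to\infty}\,(\SR^{TC})^{1/T}=\min\{s,\sqrt{1+\theta^2}\},
\]
where the infimum is over the markets and coefficient sequences of this section.
For $s=1.05$, part (ii) covers $\theta\le0.32$. The numerical example of
\cite{CLLS} has $s=1.05$ and $\theta^2\approx0.27$, so it lies outside that
range. There, part (i) gives a Sharpe ratio of order at least $1.05^T$, against
$\theta\sqrt T$ for constant risk aversion. We do not claim that the funds
converge in that example.

\section{Conclusions}

Under uniform nondegeneracy conditions, the loss of the time consistent
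behavioral policy relative to commitment is controlled by one explicit quantity,
$\Gamma_0$. If it stays bounded, an investor in shortage keeps a fixed fraction
of the optimal Sharpe ratio at long horizons, and the funds are close to the
pre-committed fund at all but boundedly many dates. For i.i.d.\ returns and
bounded coefficients, this happens whenever $s^2\ge1+\theta^2$, and no weaker
condition on $s>1$ and $\theta>0$ alone suffices. The exact threshold for an
individual return distribution remains open.

\section*{Appendix}

We call a pair $(i,\nu)$ a \emph{node}. For $t<T$ we use the notation
\[
\sigma_t^\nu=\max_i\sqrt{v_t^\nu(i)},\qquad
\sigma_t=\max_\nu\sigma_t^\nu,\qquad
\alpha_t=\max_{i,\nu}|m_t^\nu(i)| .
\]
We also put $h_t^\nu=v_t^\nu+(m_t^\nu)^2$ and
\begin{equation}\label{H}
H(\K)=V(\K)+M(\K)^2
=\E\big[h_{t+1}^\nu(I_{t+1})Z_+^2+h_{t+1}^{-\nu}(I_{t+1})Z_-^2\big].
\end{equation}
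Unless stated otherwise, $C$ depends only on $\eta$ and may change from line to
line.

Let $b=\eta^2/(1+\eta^2)$. For $\K^\circ=-s_t\E[\P_t\P_t']^{-1}\E[\P_t]$, the
variable $Z^\circ=Z_t(\K^\circ)$ satisfies
\begin{equation}\label{Zo}
\E[1-Z^\circ]=\|1-Z^\circ\|^2\ge b,
\end{equation}
since both expressions equal $\theta_t(i)^2/(1+\theta_t(i)^2)$. In particular,
$\|Z^\circ\|^2\le1-b$. Using (a) for the lower bound and $\K^\circ$ for the
upper bound in (\ref{L}), we obtain
\begin{equation}\label{Lb}
\eta\bar L_{t+1}\le L_t(i)\le(1-b)\bar L_{t+1}.
\end{equation}
It follows that $L_t(i)\ge\eta\bar L_t$ and $\|Z_t(\K_t^*(i))\|^2\le1/\eta$.

\subsection*{Appendix A: The Proof of Proposition \ref{prop}}

By (a), every excess portfolio return is nonpositive with probability at least
$\eta$. If its mean is $\mu>0$, its variance is therefore at least $\eta\mu^2$.
Hence $\theta_t(i)\le\eta^{-1/2}$.

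At $t=T-1$ we have $g=\nu Z$ and $S=0$, so the program is quadratic. Writing
$\theta=\theta_{T-1}(i)$, its solution gives
\begin{equation}\label{last}
m_{T-1}^\nu(i)=\nu+\tfrac12\beta_{T-1}^\nu\theta^2,\qquad
\sqrt{v_{T-1}^\nu(i)}=\tfrac12\beta_{T-1}^\nu\theta .
\end{equation}
Thus $v_{T-1}^\nu(i)>0$ and $w_{T-1}\le2\eta^{-2}+\eta^{-1/2}\le3\eta^{-2}$.

Let $t\le T-2$, and assume the assertions at $t+1$. For every $\K$ we have
$|g|\le w_{t+1}S$, and hence
\begin{equation}\label{A1}
|M(\K)|\le w_{t+1}\E[S]\le w_{t+1}\sqrt{V(\K)} .
\end{equation}
Applying (a) with a regime $j$ that attains $\sigma_{t+1}^\nu$ gives
\begin{equation}\label{A2}
\Pr\big(S\ge\sigma_{t+1}^\nu(1+\eta\|Z-1\|)\big)\ge\eta .
\end{equation}
So $V$ is positive and tends to infinity as $|\K|\to\infty$. By (\ref{A1}), the
continuous function $F_{t,i}^\nu$ is at least $V-\beta_tw_{t+1}\sqrt V$, and it
attains its minimum. Inequality (\ref{A1}) also gives $w_t\le w_{t+1}$.
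\hfill$\Box$

\subsection*{Appendix B: The Proof of Theorem \ref{main}}

Part (i) follows by the induction of \cite{CLLS}. The moment formulas hold at
$T$. Suppose that they hold at $t+1$. If $Y_t\ne0$, every position has the form
$\K(X_t-\rho_t^{-1}W)$. Given the information at $t+1$, the variable $Y_T$ then
has mean $|Y_t|g$ and standard deviation $|Y_t|S$. By the law of total variance,
the objective of $(NMV_t)$ equals $Y_t^2F_{t,i}^\nu(\K)-\gamma_t(X_t)W$. If
$Y_t=0$, the objective is the variance, which vanishes for $\u_t=\mathbf0$. This
proves (i).

The lower bound in (ii) says that $h_t^\nu\ge L_t$. It follows from (\ref{L})
and (\ref{H}) by induction. For the remaining assertions, it suffices to prove
\begin{equation}\label{goal}
R_t:=\max_{i,\nu}\frac{v_t^\nu(i)}{L_t(i)}\le C\Gamma_t^2 .
\end{equation}
Indeed, $h_t^\nu\le(1+w_t^2)v_t^\nu$ then gives (ii), and (iii) follows from
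\[
\SR^{TC}=\frac{1+m_0^-(I_0)}{\sqrt{v_0^-(I_0)}}
\ge\frac1{\sqrt{v_0^-(I_0)}}-w_0 .
\]

The idea is that the loss in one period is governed by the size of the means
relative to the standard deviations, and that trading reduces this ratio. The
difficulty is that the side with the smaller variance may almost stop trading in
order to avoid crossing the target. We therefore also track the balance between
the two sides,
\[
r_t=\min_\nu\sigma_t^\nu/\sigma_t\in(0,1].
\]

\medskip\noindent\emph{Step 1: estimates at one node.}
Fix $t\le T-2$ and a node $(i,\nu)$. Evaluate $Z$, $g$ and $S$ at the minimizer
$\K=\K_t^\nu(i)$, and write $v=v_t^\nu(i)$. Comparison with $\mathbf0$ and
(\ref{A1}) give
\[
v-V(\mathbf0)\le\beta_tw_{t+1}\big(\sqrt v+\sqrt{V(\mathbf0)}\big),
\]
so $\sqrt v\le\sqrt{V(\mathbf0)}+\beta_tw_{t+1}$. Also,
$V(\mathbf0)\le(1+w_{t+1}^2)(\sigma_{t+1}^\nu)^2$. Together with (\ref{A2}),
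this yields
\begin{equation}\label{B1}
\sqrt\eta\,\sigma_{t+1}^\nu(1+\eta\|Z-1\|)\le\sqrt v
\le C(\sigma_{t+1}^\nu+\beta_t).
\end{equation}
Next, $v-(\E S)^2=\Var(S)+\Var(g)$, and (\ref{A2}) implies
$\Var(S)\ge\eta(\sigma_{t+1}^\nu-\E S)_+^2$. Thus, for $\varepsilon\in(0,1)$,
\begin{equation}\label{B2}
\E S>(1-\varepsilon)\sqrt v\quad\Longrightarrow\quad
\Var(g)\le2\varepsilon v\ \mbox{ and }\
\sigma_{t+1}^\nu\le\big(1+\sqrt{2\varepsilon/\eta}\big)\sqrt v .
\end{equation}

\begin{lemma}\label{gap}
For each $\kappa\in(0,1]$ there is $\varepsilon_\kappa\in(0,1)$, depending only
on $\kappa$ and $\eta$, with the following property. If
$\sigma_{t+1}^\nu\ge\kappa\sigma_{t+1}$ and
$\beta_t\le\varepsilon_\kappa\sigma_{t+1}$, then
$\E S\le(1-\varepsilon_\kappa)\sqrt v$.
\end{lemma}

\begin{proof}
In this proof $C$ may depend on $\kappa$. Multiplying $m_{t+1}$,
$\sqrt{v_{t+1}}$ and $\beta_t^\pm$ by a common positive factor does not change
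the minimizers, so we take $\sigma_{t+1}^\nu=1$. Suppose that
$\beta_t\le\varepsilon\sigma_{t+1}$ and $\E S>(1-\varepsilon)\sqrt v$, where
$\varepsilon\in(0,1)$. Then $\beta_t\le C\varepsilon$ and $\alpha_{t+1}\le C$.
By (\ref{B1}), $v$ and $\|Z\|$ are at most $C$. By (\ref{B2}),
$\Var(g)\le C\varepsilon$.

Let $\tilde\K=\kappa^2\K^\circ$, and let $\tilde S$ be the corresponding value
of $S$. For all real $z$,
\[
z_+^2+\kappa^{-2}z_-^2\le1+2(z-1)+\kappa^{-2}(z-1)^2 .
\]
By (\ref{Zo}), it follows that $\E[\tilde S^2]\le1-\kappa^2b$.

Now let $\K_\tau=(1-\tau)\K+\tau\tilde\K$, with $\tau\in(0,1)$. As functions of
$Z$, $S^2$ is convex and $g$ is $\alpha_{t+1}$-Lipschitz. Therefore
\[
V(\K_\tau)\le(1-\tau)v+\tau(1-\kappa^2b)+2\Var(g)+C\tau^2 .
\]
Both $|M(\K)|$ and $|M(\K_\tau)|$ are at most $C$, so optimality gives
$v\le V(\K_\tau)+C\varepsilon$. Taking $\tau=\sqrt\varepsilon$, we obtain
\[
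v\le1-\kappa^2b+C\sqrt\varepsilon .
\]
On the other hand, (\ref{B2}) gives $v\ge(1+\sqrt{2\varepsilon/\eta})^{-2}$. The
two bounds are incompatible when $\varepsilon$ is small enough.
\end{proof}

Call a date $t\le T-2$ \emph{quiet} if $\beta_t\le\varepsilon\sigma_{t+1}$. The
number $\varepsilon\le\varepsilon_1$ will be fixed in Step 3, and the constants
in Step 2 do not depend on it. At a quiet date, (\ref{B1}) gives
$\sigma_t\le C\sigma_{t+1}$.

\medskip\noindent\emph{Step 2: the loss over consecutive quiet dates.}
Choose a side $\nu_t$ with $\sigma_t^{\nu_t}=\sigma_t$, and put
\[
a_t=\max_i\frac{|m_t^{\nu_t}(i)|}{\sqrt{v_t^{\nu_t}(i)}},\qquad
d_t=a_t+w_tr_t .
\]
Then $\alpha_t\le d_t\sigma_t$ and $d_t\le C$. We claim that, at a quiet date,
\begin{align}
a_t&\le(1-\varepsilon_1)a_{t+1}+C(w_tr_t+w_{t+1}r_{t+1}),\label{B3}\\
R_t&\le R_{t+1}\big(1+C(d_t+d_{t+1})\big).\label{B4}
\end{align}

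Let $\nu=\nu_{t+1}$. If $\nu_t\ne\nu$, then $r_t=\sigma_t^\nu/\sigma_t\ge1/C$ by
(\ref{B1}), and so $a_t\le w_t\le Cw_tr_t$. If $\nu_t=\nu$, then at each node
$(i,\nu)$,
\[
|g|\le a_{t+1}S+w_{t+1}r_{t+1}\sigma_{t+1}|Z| .
\]
Here $\|Z\|\le C$ and $\sigma_{t+1}\le C\sqrt v$ by (\ref{B1}). Taking
expectations and applying Lemma \ref{gap} with $\kappa=1$ proves (\ref{B3}).

For (\ref{B4}), compare the minimizer at any node $(i,\nu)$ with $\K_t^*(i)$. At
$\K_t^*(i)$ we have $\E[S^2]\le R_{t+1}L_t(i)$ and $\|g\|\le C\alpha_{t+1}$.
Hence
\begin{align*}
v_t^\nu(i)&\le R_{t+1}L_t(i)+C\alpha_{t+1}^2+\beta_t(\alpha_t+C\alpha_{t+1})\\
&\le R_{t+1}L_t(i)+C(d_t+d_{t+1})\sigma_{t+1}^2 .
\end{align*}
Since $\sigma_{t+1}^2\le R_{t+1}\bar L_{t+1}\le R_{t+1}L_t(i)/\eta$, this proves
(\ref{B4}).

Suppose that $p,\dots,q-1$ are quiet. Summing (\ref{B3}) gives
$\varepsilon_1\sum_{t=p}^qa_t\le a_q+C\sum_{t=p}^qw_tr_t$. Since $a_q$ and
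$w_pr_p$ are bounded, (\ref{B4}) yields
\begin{equation}\label{B5}
\log\frac{R_p}{R_q}\le C\Big(1+\sum_{t=p+1}^qw_tr_t\Big).
\end{equation}
By (\ref{Lb}), we have $\eta R_t\bar L_t\le\sigma_t^2\le R_t\bar L_t$ and
$\bar L_p\le e^{-b(q-p)}\bar L_q$. So there is $C_1=C_1(\eta)\ge1$ such that
\begin{equation}\label{B6}
\frac{\sigma_p}{\sigma_q}\le
C_1\exp\Big(-\frac b2(q-p)+C_1\sum_{t=p+1}^qr_t\Big).
\end{equation}

\medskip\noindent\emph{Step 3: the sum in (\ref{B5}) is bounded.}
Fix
\[
\kappa=\min\Big\{\sqrt\eta,\frac b{8C_1}\Big\},\qquad
\varepsilon=\min\Big\{\varepsilon_1,\varepsilon_\kappa,\frac{\eta b^2}{128}\Big\}.
\]
Call a quiet date $t$ \emph{contracting} if $\E S\le(1-\varepsilon)\sqrt v$ at
every node. At such a date, (\ref{A1}) gives $w_t\le(1-\varepsilon)w_{t+1}$.

Let $t$ be quiet but not contracting, and let the inequality fail at $(i,\nu)$.
Lemma \ref{gap} forces $\sigma_{t+1}^\nu<\kappa\sigma_{t+1}$. By (\ref{B2}),
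$\sigma_t^\nu\ge e^{-b/8}\sigma_{t+1}^\nu$. By (\ref{B1}),
$\sigma_t^{-\nu}\ge\sqrt\eta\,\sigma_{t+1}\ge\sigma_{t+1}^\nu$. Thus
\[
r_{t+1}<\kappa,\qquad r_{t+1}\sigma_{t+1}\le e^{b/8}r_t\sigma_t .
\]
If $k,\dots,l-1$ are all quiet and not contracting, these inequalities and
(\ref{B6}) give
\begin{equation}\label{B7}
r_l\le e^{b(l-k)/8}\,\frac{\sigma_k}{\sigma_l}\le C_1e^{-b(l-k)/4}.
\end{equation}

Now let $p,\dots,q-1$ be quiet. Cut $\{p,\dots,q\}$ into blocks by separating
$t$ from $t+1$ at each contracting date $t<q$. By (\ref{B7}), the sum of $r_t$
over any one block is at most $C$. Number the blocks $0,1,2,\dots$ from the
right. On block number $N$ we have $w_t\le(1-\varepsilon)^Nw_q$. Consequently,
\[
\sum_{t=p}^qw_tr_t\le C\sum_{N\ge0}(1-\varepsilon)^N\le C,
\]
and (\ref{B5}) gives $R_p\le CR_q$.

\medskip\noindent\emph{Step 4: conclusion.}
Given $t<T$, let $q\ge t$ be the first date that is not quiet, where $T-1$
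counts as not quiet. Then $\sigma_q\le C\beta_q$. This follows from (\ref{last})
if $q=T-1$, and otherwise from (\ref{B1}) and
$\sigma_{q+1}<\beta_q/\varepsilon$. By Step 3,
\[
R_t\le CR_q\le C\beta_q^2/\bar L_q\le C\Gamma_t^2,
\]
which is (\ref{goal}).\hfill$\Box$

\subsection*{Appendix C: The Proof of Theorem \ref{turnpike}}

Constants may now depend on $\Gamma$. By Theorem \ref{main}, Proposition
\ref{prop} and (\ref{Lb}),
\begin{equation}\label{C1}
\bar L_t/C\le v_t^\nu(i)\le h_t^\nu(i)\le C\bar L_t,\qquad t<T .
\end{equation}

\noindent\emph{Decay of $w_t$.}
By (\ref{C1}) and (\ref{Lb}), there is an integer $l=l(\eta,\Gamma)$ such that
$\min_{i,\nu}v_{t+l}^\nu(i)\ge4\sigma_t^2$ whenever $t+l<T$. Start the policy
from $I_t=i$ and $Y_t=\nu$. Let $v=v_t^\nu(i)$ and
$\hat S=\sqrt{\Var_{t+l}(Y_T)}$. Then $\E[\hat S^2]\le v$ and
$|m_t^\nu(i)|\le w_{t+l}\E\hat S$.

By (a), with probability at least $\eta^l$ the next $l$ factors $Z$ are all at
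least one. On that event $\hat S\ge2\sqrt v$. Hence $\Var(\hat S)\ge\eta^lv$ and
$(\E\hat S)^2\le(1-\eta^l)v$. Thus $w_t\le\sqrt{1-\eta^l}\,w_{t+l}$, and there
is $\delta=\delta(\eta,\Gamma)\in(0,1)$ with
\begin{equation}\label{C2}
w_t\le C\delta^{T-t}.
\end{equation}

\noindent\emph{Part (i).}
Fix $t\le T-2$ and a node $(i,\nu)$. Write $\K=\K_t^\nu(i)$, $\K^*=\K_t^*(i)$,
$Z=Z_t(\K)$, $Z^*=Z_t(\K^*)$ and $L=L_{t+1}(I_{t+1})$. Both $|M(\K)|$ and
$|M(\K^*)|$ are at most $Cw_{t+1}\sqrt{\bar L_t}$, and
$\beta_t\le\Gamma\sqrt{\bar L_t}$. Since $F_{t,i}^\nu=H-M^2-\beta_t^\nu M$,
optimality and (\ref{C2}) give
\begin{equation}\label{C3}
H(\K)\le H(\K^*)+\omega_tL_t(i),\qquad \omega_t=C\delta^{T-t}.
\end{equation}

Put $f_t^\nu=h_t^\nu/L_t\in[1,C]$. Let $Q=Q_{t,i}$ be the probability with
density $L(Z^*)^2/L_t(i)$. Let $\phi^\nu$ equal $f_{t+1}^\nu(I_{t+1})$ on
$\{Z^*\ge0\}$ and $f_{t+1}^{-\nu}(I_{t+1})$ on $\{Z^*<0\}$. Then (\ref{C3})
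reads
\begin{equation}\label{C4}
f_t^\nu(i)\le\E^Q[\phi^\nu]+\omega_t .
\end{equation}
The function $z\mapsto f_{t+1}^\nu z_+^2+f_{t+1}^{-\nu}z_-^2-z^2$ is convex, so
\[
H(\K)\ge H(\K^*)+2\E[L\phi^\nu Z^*(Z-Z^*)]+\E[L(Z-Z^*)^2].
\]
The first-order condition in (\ref{L}) gives $\E[LZ^*(Z-Z^*)]=0$. We may
therefore subtract $\E^Q[\phi^\nu]$ from $\phi^\nu$ in the middle term. Put
\[
\zeta^2=\E[L(Z-Z^*)^2]/L_t(i),\qquad U_t(i)=\Var^Q(\phi^+)+\Var^Q(\phi^-).
\]
The Cauchy--Schwarz inequality and (\ref{C3}) give
$\zeta^2\le\omega_t+2\zeta\sqrt{U_t(i)}$. As $L\ge\eta L_t(i)$, we obtain
\begin{equation}\label{C5}
\eta\|Z-Z^*\|^2\le\zeta^2\le2\omega_t+4U_t(i).
\end{equation}

To sum the $U_t$, we use a quadratic comparison function, a standard device for
averaging dynamics (see \cite{TN}). Let $\Phi_t(i)=f_t^+(i)^2+f_t^-(i)^2$ and
$\bar\Phi_t=\max_i\Phi_t(i)$. Since
$(\phi^+)^2+(\phi^-)^2=\Phi_{t+1}(I_{t+1})$, squaring (\ref{C4}) and adding over
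$\nu$ gives
\[
\Phi_t(i)\le\E^Q[\Phi_{t+1}(I_{t+1})]-U_t(i)+C\omega_t .
\]
The density of $Q$ is at least $\eta$ on $\{Z^*\ge1\}$, so
$Q(I_{t+1}=j)\ge\eta^2$ for every $j$. Apply the last display at dates $t-1$ and
$t$. For $1\le t\le T-2$ and every $i$,
\[
\bar\Phi_{t-1}\le(1-\eta^2)\bar\Phi_t+\eta^2\Phi_t(i)+C\omega_t
\le\bar\Phi_{t+1}-\eta^2U_t(i)+C\omega_t .
\]
Telescoping gives $\sum_{t=1}^{T-2}\max_iU_t(i)\le C$, and (\ref{C5}) bounds the
contribution of these dates. The dates $0$ and $T-1$ contribute at most $C$,
because $\|Z\|^2\le h_t^\nu(i)/(\eta\bar L_{t+1})\le C$ at every date. This
proves (i).

\medskip\noindent\emph{Part (ii).}
Now $\chi=Q(Z^*<0)\in[0,1)$ does not depend on $t$. With
$\Delta_t=|f_t^+-f_t^-|$, we have $U_t=2\chi(1-\chi)\Delta_{t+1}^2$. If
$\chi=0$, then $U_t=0$. Suppose that $\chi>0$. By (\ref{L}) and (\ref{H}),
$\min_\nu f_t^\nu\ge\min_\nu f_{t+1}^\nu$. Combining this with (\ref{C4}) gives
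\[
\Delta_t\le\big(1-\min\{\chi,1-\chi\}\big)\Delta_{t+1}+\omega_t .
\]
In both cases the right-hand side of (\ref{C5}) decays geometrically in $T-t$.
Since $\E[\P\P']$ is positive definite, (ii) follows.

\medskip\noindent\emph{Part (iii).}
Constants may also depend on $n$ and $D$. Let $t\le T-2$, and write
$\xi=\P_t/s_t$. The one-dimensional marginals of $\xi$ have uniformly bounded
densities, so $\E[(\xi'\K)^2]\ge|\K|^2/C$. By (\ref{H}), the function
$H(\K)-\eta\bar L_{t+1}\|Z_t(\K)\|^2$ is convex. Hence $H$ is strongly convex
with modulus at least $\bar L_{t+1}/C$.

We next show that, for all $\K$ and $\tau>0$,
\begin{equation}\label{C6}
\E\big[|\xi|1_{\{|1+\xi'\K|\le\tau|\xi|\}}\big]\le\frac{C\tau}{1+|\K|}.
\end{equation}
On the event in question, $|\xi|\ge1/(|\K|+\tau)$. If $|\K|\le\tau$, integrating
the density bound over $\{|p|\ge1/(2\tau)\}$ gives at most
$C\tau/(\tau+\frac12)$, which suffices.

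If $|\K|>\tau$, split $\R^n$ into the shells $2^k\le1+|p|<2^{k+1}$, $k\ge0$.
Within shell $k$, the event lies in a slab of width $2^{k+2}\tau/|\K|$, and so
has volume at most $C2^{kn}\tau/|\K|$. Its contribution is at most
$C2^{-k}\tau/|\K|$. Only shells with $2^{k+1}>1+1/(2|\K|)$ contribute. Their sum
is at most $C\tau/(|\K|+\frac12)$, which proves (\ref{C6}).

Since $\Pr(Z=0)=0$,
\[
\nabla M(\K)=\E\big[\xi\big(m_{t+1}^\nu(I_{t+1})1_{\{Z>0\}}
-m_{t+1}^{-\nu}(I_{t+1})1_{\{Z<0\}}\big)\big].
\]
If $Z_t(\K)$ and $Z_t(\tilde\K)$ have opposite signs, then
$|1+\xi'\K|\le|\xi|\,|\K-\tilde\K|$. Using (\ref{C6}) and $\E|\xi|\le C$, we get
\begin{gather*}
|M(\K)|\le C\alpha_{t+1}(1+|\K|),\qquad |\nabla M(\K)|\le C\alpha_{t+1},\\
|\nabla M(\K)-\nabla M(\tilde\K)|\le C\alpha_{t+1}\frac{|\K-\tilde\K|}{1+|\K|}.
\end{gather*}
Thus the gradient of $M^2+\beta_t^\nu M$ is Lipschitz on $\R^n$, with constant
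at most
\[
C(\alpha_{t+1}^2+\beta_t\alpha_{t+1})\le C\delta^{T-t}\bar L_{t+1}.
\]
When $T-t$ exceeds a suitable $N_0$, this is less than half the modulus of $H$.
Then $F_{t,i}^\nu=H-M^2-\beta_t^\nu M$ is strongly convex.\hfill$\Box$

\subsection*{Appendix D: The Proof of Theorem \ref{cone}}

By (d), the cone $-\nu\A_t$ contains a portfolio $\K$ with Sharpe ratio at least
$\eta$. The vector
\[
\K^\circ=-s_t\frac{\E[\P_t'\K]}{\|\P_t'\K\|^2}\,\K
\]
belongs to $\nu\A_t$ and satisfies (\ref{Zo}). Hence
$\bar L_t\le(1-b)\bar L_{t+1}$. As in Appendix A, condition (a) shows
inductively that the minima defining $L_t^\nu(i)$ are attained and positive.

Let $\eta'=\min\{\eta,\pi\}$. We prove by backward induction that
$L_t^\nu(i)\ge\eta'\bar L_t$ at every node. This holds at $T$. Assume it at
$t+1$, and let $Z$ attain $L_t^\nu(i)$.

If $\|Z\|^2\ge1-b$, then $L_t^\nu(i)\ge(1-b)\eta'\bar L_{t+1}$. Otherwise,
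$\E[1-Z]>0$ and $\|1-Z\|\ge b/2\ge\eta^2/4$. For every $j$, conditions (e) and
(a) then give
\[
\Pr(I_{t+1}=j,\ Z\le-1)\ge\pi,\qquad \Pr(I_{t+1}=j,\ Z\ge1)\ge\eta .
\]
So a node attaining $\bar L_{t+1}$ is reached, with $|Z|\ge1$, with probability
at least $\eta'$. In both cases,
\[
L_t^\nu(i)\ge(1-b)\eta'\bar L_{t+1}\ge\eta'\bar L_t .
\]
This completes the induction. Since $b\le\frac12$, it also shows that
(\ref{Lb}) holds for $L_t^\nu(i)$ once $\eta$ is replaced by $\eta'/2$.

Formula (\ref{last}) remains true when $\theta$ is the largest Sharpe ratio in
$\A_{T-1}$, which lies in $[\eta,\eta^{-1/2}]$. Appendices A and B compare the
minimizer only with $\mathbf0$, with $(1-\tau)\K_t^\nu(i)+\tau\kappa^2\K^\circ$,
and with the minimizer defining the benchmark. All three lie in the convex cone
$\nu\A_t$. Those proofs therefore apply with $L_t^\nu(i)$ in place of $L_t(i)$
and with $\eta'/2$ in place of $\eta$.

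Finally, a feasible gain $G$ satisfies $\E[(cG-1)^2]\ge L_0^-(I_0)$ for all
$c\ge0$. Minimizing over $c$ when $\E G>0$ gives
$\SR^*\le L_0^-(I_0)^{-1/2}$, which is all that part (iii) requires.
\hfill$\Box$

\subsection*{Appendix E: The Proof of Theorem \ref{sharp}}

By Remark \ref{rem:ass}, Assumption \ref{ass} holds with $\eta$ independent of
$T$. We have $L_t=(1+\theta^2)^{-(T-t)}$ and $\beta_t\le Cs^{-(T-t)}$, so
\[
\Gamma_0\le C\max_{1\le N\le T}\Big(\frac{\sqrt{1+\theta^2}}s\Big)^N,\qquad
\Gamma_0\sqrt{L_0}\le C\lambda^{-T}.
\]
Parts (i) and (ii) follow from Theorem \ref{main}. We turn to (iii).

\medskip\noindent\emph{The market.}
Choose $c$ with $(1+\theta^2)^{-1/2}<c<1/s$ and $sc^2>1/\lambda'$. The function
\[
x\longmapsto\frac{1-cx}{c\sqrt{1-x^2}}
\]
equals $\sqrt{c^{-2}-1}<\theta$ at $x=c$, and tends to infinity as $x\uparrow1$.
Fix $x\in(c,1)$ at which it equals $\theta$. Let $B$ take the values $\pm c$
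with mean $cx$, and let $\Xi$ be an independent standard normal variable. For
$\tau\in(0,1)$, put
\[
Z=cx+\sqrt{1-\tau^2}\,(B-cx)+\tau c\sqrt{1-x^2}\,\Xi,\qquad P=s(1-Z).
\]
The variables $Z$ and $B$ have the same mean and variance. Thus $\E[Z^2]=c^2$,
and the excess return $P$ has Sharpe ratio $\theta$. It has a positive density
on $\R$, so there is no arbitrage. The fund $K=-1$ produces the factor $Z$.

We have $\E[B_\pm^2]=c\,\E[B_\pm]>0$ and $sc<1$. Since $Z\to B$ in $L^2$ as
$\tau\to0$, we can fix $\tau>0$ and $w>0$ so small that
\begin{equation}\label{E1}
\E[Z_\pm]\ge s(1+w^2)\E[Z_\pm^2].
\end{equation}

\medskip\noindent\emph{The coefficients.}
From now on, subscripts count the number $N=T-t$ of remaining periods. Use the
same sequence $\gamma(\cdot)$ on both sides, with
\[
\gamma(1)>2s/\theta^2,\qquad \gamma(N)=0\quad(2\le N\le N_1),\qquad
\gamma(N)=\bar\gamma\quad(N>N_1).
\]
By (\ref{last}), $m_1^\pm>0$. Inductively $g\ge0$, and (a) gives
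$m_{N+1}^\nu\ge\eta\,m_N^\nu>0$.

For the horizon $N_1$, the maximum defining $\Gamma$ equals
$\gamma(1)\sqrt{1+\theta^2}/s$, whatever the value of $N_1$. By (\ref{C2}), we
can fix $N_1$ so that $w_{N_1}\le w$. By Proposition \ref{prop}, $w_N\le w$ for
all $N\ge N_1$. For these $N$, put
\[
\bar\beta_N=\bar\gamma s^{-N},\qquad J_N^\nu=\bar\beta_Nm_N^\nu-v_N^\nu .
\]
We have $m_{N_1}^\nu\ge\eta^{N_1-1}m_1^\nu$ and $v_{N_1}^\nu\le C$. We can
therefore fix $\bar\gamma$ so large that $J_{N_1}^\pm>0$ for every choice of
minimizers.

\medskip\noindent\emph{A lower bound for the variance.}
Suppose that $N\ge N_1$ and $J_N^\pm>0$. Then
$(m_N^\nu)^2\le w^2v_N^\nu\le w^2\bar\beta_Nm_N^\nu$, and so
\[
h_N^\nu\le(1+w^2)\bar\beta_Nm_N^\nu-J_N^\nu .
\]
The number $-J_{N+1}^\nu$ is the minimum of the next program. Evaluate that
program at $K=-1$, and use $V\le H$ and (\ref{E1}). This gives
\begin{align*}
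J_{N+1}^\nu&\ge\frac{\bar\beta_N}s\big(m_N^\nu\E[Z_+]+m_N^{-\nu}\E[Z_-]\big)
-h_N^\nu\E[Z_+^2]-h_N^{-\nu}\E[Z_-^2]\\
&\ge J_N^\nu\E[Z_+^2]+J_N^{-\nu}\E[Z_-^2]\ \ge\ c^2\min\{J_N^+,J_N^-\}.
\end{align*}
By induction, $J_N^\nu\ge c^{2N}/C$ for all $N\ge N_1$. Hence
\[
\sqrt{v_N^\nu}\ge\frac{m_N^\nu}w\ge\frac{J_N^\nu}{w\bar\beta_N}
\ge\frac{(sc^2)^N}C\ge\frac{(\lambda')^{-N}}C .
\]
For a horizon $T\ge N_1$, it follows that
$\SR^{TC}\le(v_T^-)^{-1/2}+w\le C(\lambda')^T$. Shorter horizons are covered by
enlarging $C$, since $\SR^{TC}\le\SR^*$.

If both funds converged to the pre-committed fund, then (\ref{H}) would give
\[
\max_\nu h_{N+1}^\nu\le\Big(\frac1{1+\theta^2}+o(1)\Big)\max_\nu h_N^\nu .
\]
This contradicts $h_N^\nu\ge(\lambda')^{-2N}/C$, because
$(\lambda')^2<1+\theta^2$.\hfill$\Box$

\end{document}
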